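# On the Necessity of Interaction for Auditable Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Thudi et al. showed that a training log does not prove unlearning, and called for algorithms designed to be audited. Their logs are verified up to a per-step tolerance $\epsilon$, which a dishonest model owner controls. We ask how much a training algorithm must perturb its own updates so that every accepted log certifies unlearning. We answer this up to absolute constants, for every schedule on which the auditor may send fresh randomness.

For $N$ parameters and $T$ steps, a seed fixed in advance requires perturbations of size $\Theta(\epsilon NT)$. With $r\le T/2$ messages during training, the optimum is $\Theta(\epsilon NT/\sqrt r)$. With a message after every step it is $\Theta(\epsilon\sqrt{NT})$. If the randomness is published with the models, most of this gain is lost. One rounding algorithm is optimal in all cases. The matching attacks are efficient, and they apply to any loss after a small random linear perturbation. On smooth non-convex losses, they also work when only the final model is released.

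## 1 Introduction

A user who withdraws their data needs evidence that the new model does not depend on it. A natural form of evidence is a log of retraining, which an auditor replays. Thudi et al. [1] showed that such logs can be *forged*: the owner replaces minibatches that contain the withdrawn data by others with nearly the same updates. They concluded that claims of unlearning must rest on an auditable algorithm. They did not construct one, and they left aside what verification tolerance would be necessary or sufficient.

Part of the remedy is clear. The auditor can fix the retained data, the initialization and the minibatch order. However, floating point results differ across hardware, so the auditor still accepts any update within $\epsilon$ of the correct one. An owner who knows the withdrawn data can choose these errors as a function of that data.

The algorithm can respond by rounding each update or adding noise to it, at some cost in accuracy. This raises our question: *what is the smallest perturbation that makes the checkpoints nearly independent of everything the owner does within the tolerance?*

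The answer depends on when the owner learns the algorithm's randomness. Suppose each update may be moved by $\delta$. A step whose randomness arrives after the owner commits to the update leaks about $\sqrt N\epsilon/\delta$ in total variation. A stretch of $m$ steps whose randomness is known beforehand leaks about $mN\epsilon/\delta$. These terms add if the randomness is published. Their squares add if it is erased after the audit, even though the owner has seen it. Theorem 1 shows that this is the optimal leakage, up to constants.

Logs with a positive tolerance can therefore certify approximate unlearning. An audit without interaction, however, needs perturbations larger by a factor of $\sqrt{NT}$, and deriving the randomness from a hash does not help.

## 2 Background

### 2.1 Unlearning and Valid Logs

Machine unlearning [2] removes the influence of training data from a model. Certified versions require the result to be close in distribution to a model trained without that data [3]. Following Proof-of-Learning [4], a log is *valid* with tolerance $\epsilon$ if each checkpoint is within $\epsilon$ of the update recomputed from the previous one [1].

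### 2.2 Forging and Numerical Tolerance

Several attacks exploit this tolerance [1, 5, 6]. On the defensive side, Baluta et al. [7] give conditions for unforgeability at zero tolerance. Suliman et al. [8] argue that zero tolerance is often unrealistic, and find that known forgeries exceed hardware error. Dixit, Hui and Saab [9, 10] bound the probability that randomly sampled data forges one or several steps. These results concern the replacement of data, and do not cover an owner who chooses the errors directly.

Three works are closer to ours. Srivastava et al. [11] make training replicable by rounding, with the trainer recording the direction of borderline roundings. Ge et al. [12] bound the cumulative deviation that passes a tolerant verifier of private training. Rinberg et al. [13] bound steganography through numerical noise in language model inference with a fixed seed. Like us, they distinguish observers who know the seed from those who do not. To our knowledge, no earlier work determines the best possible leakage or its dependence on interaction.

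### 2.3 Rounding and Covert Channels

Some special cases of our result are familiar in other terms. For one step, the rates $N$ and $\sqrt N$ are those of padded and separating random partitions of Euclidean space [14, 15]. With fresh secret noise at every step, $\sqrt{NT}$ is the rate of composition in differential privacy [16, 17].

Our algorithm uses the Poisson functional representation [18]. Rounding by correlated sampling from a smooth density follows Kindler et al. [19]. One of our attacks uses rejection-based steganography [20], and the other adapts dither modulation [21].

Our contribution concerns stretches of steps during which the owner can foresee the randomness. We prove that their leakages still compose by squares, give a matching attack against every rounding rule, and carry that attack through to the final model.

## 3 Revisiting Valid Logs

### 3.1 When Does a Log Certify Unlearning?

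**Threat Scenario.** The auditor fixes $w_0\in\mathbb R^N$, the retained data and the minibatch order. These determine update maps $g_1,\dots,g_T$, such as SGD steps. The owner is computationally unbounded and knows the withdrawn data. The auditor replays every step and detects any error larger than $\epsilon$. The owner's commitments are binding, so the replay can take place after training.

We want the models produced by any accepted owner to be distributed almost like those of an owner who never read the withdrawn data.

### 3.2 A Strawman: Rounding with a Seed

Without rounding, the owner can write the withdrawn data into the low-order digits of the weights. Suppose instead that each update is rounded to a random grid chosen by the auditor. The owner then has a choice only when an update falls near a cell boundary. However, an owner who knows the grids can rehearse training, find every such step, and select among the resulting logs. We will show that every rounding rule has this weakness.

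## 4 Introducing Leakage

### 4.1 Defining Audits and Leakage

Throughout, $\|x\|$ is either $\|x\|_2$ or the scaled maximum norm $\sqrt N\|x\|_\infty$. All results hold for both. We fix $\epsilon,\delta>0$ and write $\kappa=\epsilon/\delta$. All maps are measurable.

**Defining an Audit.** A *schedule* is a set $S\subseteq\{1,\dots,T\}$ of *challenged* steps. The auditor sends random coins before training. Step $t$ then proceeds as follows.

1. The owner commits to a *report* $a_t$ with $\|a_t-y_t\|\le\epsilon$, where $y_t=g_t(w_{t-1})$.
2. If $t\in S$, the auditor sends fresh coins.
3. The checkpoint is $w_t=\rho_t(a_1,\dots,a_t,\text{coins so far})$.

The *rounding rule* $\rho$ is arbitrary, subject to $\|w_t-a_t\|\le\delta$. It may round, add noise, hash or keep state. It is evaluated exactly, and it learns about $g$ only through the reports. The checkpoints always form a valid log with tolerance $\delta+\epsilon$.

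An *owner* is any strategy for choosing admissible reports. The *honest* owner reports $a_t=y_t$.

**Defining Leakage.** The leakage with *erased* coins, $\mathrm{Leak}_{\rm er}(\rho)$, is the supremum over all $g$ and all pairs of owners of the total variation (TV) distance between their laws of $(w_1,\dots,w_T)$. The leakage with *published* coins, $\mathrm{Leak}_{\rm pub}(\rho)$, uses the joint law of checkpoints and coins.

Leakage $\gamma$ certifies unlearning in the following sense. For every event $E$,
$$\mathbb P(\text{the owner passes and }w_T\in E)\le\mathbb P(w_T\in E\text{ under honest retraining})+\gamma .$$
This includes owners who sometimes fail or abort: replace their reports by exact ones from the first failure on.

**Defining Runs.** A *run* is a maximal interval of unchallenged steps. Let $r=|S|$, let $m_1,\dots,m_k$ be the lengths of the runs, and put
$$V_1=r\sqrt N+N\sum_jm_j,\qquad V_2=\Big(rN+N^2\sum_jm_j^2\Big)^{1/2}.$$

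### 4.2 Leakage and Schedules

**Theorem 1 (Optimal Leakage).** *For all $N,T,S,\epsilon,\delta$,*
$$\tfrac1{600}\min\{1,\kappa V_2\}\le\inf_\rho\mathrm{Leak}_{\rm er}(\rho)\le\min\{1,30\kappa V_2\},$$
$$\tfrac1{600}\min\{1,\kappa V_1\}\le\inf_\rho\mathrm{Leak}_{\rm pub}(\rho)\le\min\{1,30\kappa V_1\}.$$

The upper bounds are Theorem 2 and the lower bounds are Theorem 3.

### 4.3 Consequences for Auditing Unlearning

Exact unlearning, meaning zero leakage, cannot be certified at any positive tolerance. For a small target leakage $\gamma$, the least possible $\delta$ is of order $\epsilon/\gamma$ times the following.

| Challenged steps | Coins erased | Coins published |
|---|---|---|
| none | $NT$ | $NT$ |
| $1\le r\le T/2$, best placement | $NT/\sqrt r$ | $NT$ |
| all | $\sqrt{NT}$ | $\sqrt N\,T$ |

For the middle row, there are at most $r+1$ runs, of total length at least $T/2$. Hence $\sum m_j^2\ge T^2/(4(r+1))$, and even spacing gives $\sum m_j^2\le T^2/(r+1)$.

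The last row is fragile. Since $V_2^2\ge N^2(T-r)$, the rate $\sqrt{NT}$ requires challenging all but $O(T/N)$ steps. Challenging every second step already loses a factor of $\sqrt N$.

## 5 A Method for Limiting Leakage

For nonnegative functions, let $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. We use three standard facts about probability densities:

- TV is at most $H$.
- $H^2$ is jointly convex.
- If two processes have $i$-th blocks within distance $h_i$ given any common history, their laws satisfy $H^2\le\sum h_i^2$. This holds because $1-H^2/2\ge\prod(1-h_i^2/2)$.

Expanding a tensor power of $\sqrt p=\sqrt q+(\sqrt p-\sqrt q)$ also gives
$$H(p^{\otimes m},q^{\otimes m})\le(1+H(p,q))^m-1\qquad\text{if }\textstyle\int q\le1. \tag{1}$$

### 5.1 A Density That Tolerates Shifts

For a function $p$, let $p^+(z)$ and $p^-(z)$ be its supremum and infimum over the $\epsilon$-ball around $z$.

**Lemma 1.** *There is a continuous probability density $p$, positive exactly on $\{\|z\|<\delta\}$, such that*

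*(a) $H(p(\cdot-v),p)\le\sqrt{3N}\,\|v\|/\delta$ for all $v$;*

*(b) $H(p^+,p^-)\le5N\kappa$ if $N\kappa\le1/20$.*

*Proof.* For the Euclidean norm, take $p(z)=(\delta-\|z\|)_+^2/A$. If $B$ is the $\delta$-ball, polar integration gives
$$\frac{\mathrm{vol}(B)}A=\frac{(N+1)(N+2)}{2\delta^2}\le\frac{3N^2}{\delta^2}.$$
On $B$, the gradient of $\sqrt p$ is radial with length $A^{-1/2}$. Hence
$$\|\partial_v\sqrt p\|_{L^2}^2=\frac{\|v\|_2^2\,\mathrm{vol}(B)}{NA}\le\frac{3N\|v\|_2^2}{\delta^2}.$$
Integrating along the shift gives (a).

The difference $\sqrt{p^+}-\sqrt{p^-}$ is at most $2\epsilon A^{-1/2}$ and vanishes outside $(1+\kappa)B$. So $H(p^+,p^-)\le2\sqrt3N\kappa(1+\kappa)^{N/2}\le4N\kappa$.

For the maximum norm, take the product of $N$ one-dimensional densities of this form with radius $\delta/\sqrt N$. Cross terms in $\|\partial_v\sqrt p\|_{L^2}^2$ vanish, so it equals $3N\|v\|_2^2/\delta^2$. This gives (a). The functions $p^\pm$ factorize, so (1) gives $H(p^+,p^-)\le(1+4\kappa)^N-1\le5N\kappa$. ∎

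### 5.2 Poisson Rounding

Let $\Pi_1,\dots,\Pi_T$ be independent unit-rate Poisson processes on $\mathbb R^N\times(0,\infty)$. *Poisson rounding* sets $w_t=z$, where $(z,\tau)\in\Pi_t$ minimizes $\tau/p(z-a_t)$. Ties are broken by a fixed rule. Almost surely the minimum exists for every report, and $\|w_t-a_t\|\le\delta$.

The auditor reveals each process as late as possible. The message at a challenged step $t$ contains $\Pi_t$ and the processes of the run that follows, if there is one. The initial message contains the processes of a run starting at step 1.

Assume $N\kappa\le1/20$, and define
$$Z^\pm=\int p^\pm,\qquad\overline q=p^+/Z^-,\qquad\underline q=p^-/Z^+ .$$
Write $x=5N\kappa\le1/4$. We have $Z^-\le1\le Z^+$ and, by Lemma 1, $\sqrt{Z^+}-\sqrt{Z^-}\le x$. Therefore
$$\frac{Z^-}{Z^+}\ge1-10N\kappa,\qquad H(\overline q,\underline q)\le\frac x{\sqrt{Z^-}}+1-\sqrt{\frac{Z^-}{Z^+}}\le15N\kappa. \tag{2}$$

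The next lemma bounds the law of a whole run pointwise, however the owner uses its foresight.

**Lemma 2.** *Consider a run of $m$ steps and condition on the earlier checkpoints. For every owner, the displacements $w_t-y_t$ in the run have a joint density between $\underline q^{\otimes m}$ and $\overline q^{\otimes m}$. Only one checkpoint sequence is attainable with probability at least $(Z^-/Z^+)^m$. The expected number of attainable sequences is at most $(Z^+/Z^-)^m$.*

*Proof.* Fix a center $y$. Call $(z,\tau)\in\Pi_t$ *possible* if $p^+(z-y)>0$ and
$$\tau/p^+(z-y)\le\tau'/p^-(z'-y)\quad\text{for all other }(z',\tau')\in\Pi_t .$$
Call it *forced* if
$$\tau/p^-(z-y)<\tau'/p^+(z'-y)\quad\text{for all other }(z',\tau')\in\Pi_t .$$
Every report within $\epsilon$ of $y$ selects a possible point. If a forced point exists, every such report selects it.

The Mecke formula [22] states that $\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi\setminus\{\xi\})=\int\mathbb EF(\xi,\Pi)\,d\xi$. A point is possible when a region of volume $\tau Z^-/p^+(z-y)$ contains no other point. So the locations of possible points have intensity
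$$\int_0^\infty e^{-\tau Z^-/p^+(z-y)}\,d\tau=\overline q(z-y).$$
In the same way, forced points have intensity $\underline q(z-y)$.

Call a sequence of checkpoints possible, or forced, if each $w_t$ is so for $\Pi_t$ with center $g_t(w_{t-1})$. The processes of the run are independent of each other and of the earlier checkpoints. In the displacement coordinates, the two kinds of sequence therefore have intensities $\overline q^{\otimes m}$ and $\underline q^{\otimes m}$.

The owner's sequence is always possible. There is at most one forced sequence, and when it exists it is the owner's. Thus the probability of any event lies between the expected numbers of forced and of possible sequences in it. Integrating the two intensities gives the remaining claims. ∎

### 5.3 Composition Over a Schedule

**Theorem 2 (Auditable Training).** *Poisson rounding has $\mathrm{Leak}_{\rm er}\le30\kappa V_2$ and $\mathrm{Leak}_{\rm pub}\le30\kappa V_1$.*

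*Proof.* We may assume the bound in question is at most 1. Then $N\kappa m_j\le1/30$ for every run.

*Erased coins.* Condition two owners on the same earlier checkpoints. The displacements in a run determine its checkpoints, and both owners' densities lie between the bounds of Lemma 2. By (1) and (2), their distance $H$ is at most
$$(1+15N\kappa)^{m_j}-1\le30N\kappa m_j .$$

At a challenged step, $a_t$ is independent of $\Pi_t$. The intensity computation with $p^+=p^-=p$ shows that $w_t$ has density $p(\cdot-a_t)$ given $a_t$. Each owner's conditional law is thus a mixture of such densities with $\|a_t-y_t\|\le\epsilon$. Lemma 1(a) and convexity bound their distance by $2\sqrt{3N}\kappa$. Summing squares over runs and challenged steps proves the first bound.

*Published coins.* Give both owners the same coins. It suffices to bound the probability that their checkpoints differ. If they agree before run $j$, they disagree in it with probability at most $10N\kappa m_j$, by Lemma 2 and (2).

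At a challenged step with reports $a,a'$, let $\Delta\le2\sqrt{3N}\kappa$ be the TV distance between $p(\cdot-a)$ and $p(\cdot-a')$. Repeat the computation for forced points with the maximum and minimum of these two densities. The selected points agree with probability at least $(1-\Delta)/(1+\Delta)\ge1-7\sqrt N\kappa$. A union bound finishes the proof. ∎

**Remark on running time.** For the maximum norm, one can round each coordinate with its own one-dimensional process, in expected time $O(N)$ per step. The densities $p,\overline q,\underline q$ factorize, so Lemma 2 and the bound for erased coins are unchanged. We do not claim an efficient implementation in the other cases.

## 6 Attacks on Every Rounding Rule

### 6.1 Threat Model

Fix any update maps $f_1,\dots,f_T$ and any rounding rule, which may depend on them. Let $\mu$ be the density of Lemma 1 with radius $1000\delta$, and set
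$$g_t=f_t+c_t,\qquad c_1,\dots,c_T\text{ independent with density }\mu .$$
For SGD, this adds a random linear term to each minibatch loss. If $N\kappa\le1$, Lemma 1(b) gives
$$\int\mu^+\le(1+N\kappa/200)^2\le e^{N\kappa/100}. \tag{3}$$

Our owners use random keys. Given the keys and offsets, an observer computes certain bits from the checkpoints. We bound the TV distance between the laws of these bits, averaged over keys and offsets. By convexity, some fixed choice does at least as well.

An owner can always use less than the full tolerance. To prove a bound proportional to $\min\{1,X\}$, where $X$ is linear in $\epsilon$, we may therefore assume $X\le1$.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ satisfy $\mathbb E[\sigma_i\mid\sigma_1,\dots,\sigma_{i-1}]\ge\beta_i\ge0$, with $0<\|\beta\|_2\le1$. Their law is at TV distance at least $\|\beta\|_2/12$ from uniform.*

*Proof.* Put $\theta=\beta/\|\beta\|_2$ and $Y=\sum\theta_i\sigma_i$, and let $\varphi$ clip its argument to $[-3,3]$. By sequential coupling, the $\sigma_i$ dominate independent signs with means $\beta_i$. Since $\varphi(Y)$ is monotone in each sign, it suffices to bound its mean for those signs.

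For independent signs with means $s\beta_i$, $0\le s\le1$, write $Y_i=Y-\theta_i\sigma_i$. Then $\mathbb EY_i^2\le2$, so
$$\frac d{ds}\mathbb E\varphi(Y)=\sum_i\beta_i\,\mathbb E\frac{\varphi(Y_i+\theta_i)-\varphi(Y_i-\theta_i)}2\ge\sum_i\beta_i\theta_i\,\mathbb P(|Y_i|\le2)\ge\frac{\|\beta\|_2}2 .$$
Integrate over $s$ and divide by the length 6 of the range of $\varphi$. ∎

### 6.2 The Veto Attack

Let the *label* of a checkpoint be its nearest point in $(\delta/\sqrt N)\mathbb Z^N$. The label is within $3\delta/2$ of the report.

At the start of $m$ consecutive unchallenged steps, the owner holds all the coins those steps will use. It rehearses them honestly and obtains labels $\lambda=(\lambda_t)$. To *veto* $\lambda$, it plays these steps while pushing each report away from $\lambda_t$:
$$a_t=\begin{cases}y_t+\frac\kappa2(y_t-\lambda_t)&\text{if }\|y_t-\lambda_t\|\le2\delta,\\ y_t&\text{otherwise.}\end{cases}$$
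These reports are admissible. The push expands volume in all $Nm$ coordinates, so a rounding rule cannot always keep the labels unchanged.

**Lemma 4.** *Let $x=N\kappa m\le1$. Conditionally on the past, the veto changes the label sequence with probability at least $x/4$.*

*Proof.* Given the past and the coins, the labels are a function of the $m$ reports. Let $E_\lambda\subseteq\mathbb R^{Nm}$ be the set of report sequences with labels $\lambda$. These countably many sets partition $\mathbb R^{Nm}$.

Consider the veto of a *fixed* $\lambda$. Given the earlier reports, $y_t$ has density $\mu(\cdot-f_t(w_{t-1}))$. A report within $2\delta$ of $\lambda_t$ can come only from the first case of the formula. That case is an injective affine map with determinant $(1+\kappa/2)^N$, and it moves points by at most $\epsilon$. So on $E_\lambda$ the reports have density at most
$$(1+\kappa/2)^{-Nm}\prod_t\mu^+\big(a_t-f_t(w_{t-1})\big).$$
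As a function of the reports, this bound does not depend on $\lambda$.

The probability that the rehearsal and its veto both give $\lambda$ is at most the integral of this bound over $E_\lambda$. Summing over $\lambda$ and using (3),
$$\mathbb P(\text{no change})\le(1+\kappa/2)^{-Nm}\Big(\int\mu^+\Big)^m\le e^{-0.39x}\le1-x/4 .\qquad∎$$

**Writing a bit.** The key assigns an independent uniform sign to every label sequence. The owner plays honestly if the rehearsed labels have sign $+1$, and vetoes them otherwise. Let $\sigma$ be the sign of the labels actually produced. A changed sequence has an independent sign, so
$$\mathbb E[\sigma\mid\text{past}]=\tfrac12-\tfrac12\mathbb P(\text{no change}\mid\text{past})\ge x/8. \tag{4}$$
For the honest owner, $\sigma$ is uniform. Pairwise independent signs suffice here, and the attack executes each step only twice.

### 6.3 The Marking Attack

The second attack needs no foresight. Its key consists of independent uniform $u_t\in\{\pm N^{-1/2}\}^N$ and $\phi_t\in\mathbb R/2\pi\mathbb Z$. Put $\omega=\sqrt N/(6\delta)$ and $\psi_t(w)=\omega\langle u_t,w\rangle+\phi_t$. The owner's reports and the observer's bits are
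$$a_t=y_t+\epsilon u_t\operatorname{sgn}\cos\psi_t(y_t),\qquad\sigma_t=\operatorname{sgn}\sin\psi_t(w_t).$$

**Lemma 5.** *Let $X=\kappa\sqrt{NT}\le1$. The laws of $(\sigma_t)$ under the marking owner and the honest owner are at TV distance at least $X/400$. Conditionally on the past, $\sigma_t$ has mean at least $\sqrt N\kappa/25$ under the first and mean zero under the second.*

*Proof.* The phases $\chi_t=\psi_t(y_t)$ are independent and uniform, and independent of $(c,u,\text{coins})$, because each $\phi_t$ is fresh. Put
$$b_t=a_t-f_t(w_{t-1})=c_t+\epsilon u_t\operatorname{sgn}\cos\chi_t .$$
The reports and checkpoints are functions of $b$ and the coins. With $\alpha=\omega\epsilon=\sqrt N\kappa/6$ and $d_t=w_t-a_t$,
$$\sigma_t=\operatorname{sgn}\sin\big(\chi_t+\alpha\operatorname{sgn}\cos\chi_t+\omega\langle u_t,d_t\rangle\big).$$
We use only the following property of $d_t$:
$$\|d_t\|\le3\delta,\text{ and }d_t\text{ is a function of }b\text{, the coins, and }(u_i,\chi_i)_{i>t}. \tag{5}$$

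Replace the conditional law of $b$ given $(u,\chi)$ by $\mu^{\otimes T}$. By Lemma 1(a), this changes the joint law by at most $\sqrt3X/1000$ in TV. Under the new law, condition on the variables in (5). They determine $d_t$ and all later bits, while $(u_t,\chi_t)$ remains uniform.

The angle $\chi_t+\alpha\operatorname{sgn}\cos\chi_t$ has density
$$\frac1{2\pi}\big(1+\mathbf 1_{|\theta-\pi/2|<\alpha}-\mathbf 1_{|\theta+\pi/2|<\alpha}\big).$$
Since $\alpha\le1/6$, the mean of $\sigma_t$ given $u_t$ equals $2\alpha/\pi$ when $|\omega\langle u_t,d_t\rangle|\le1$. It is always at least $-2\alpha/\pi$. The second moment of $\omega\langle u_t,d_t\rangle$ is at most $1/4$, so the first case has probability at least $3/4$. The conditional mean of $\sigma_t$ is therefore at least $\alpha/\pi\ge\sqrt N\kappa/19$.

For the honest owner, the same computation with $\alpha=0$ and $b=c$ gives independent uniform bits. Lemma 3, applied in reverse time order, bounds the distance below by
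$$X/228-\sqrt3X/1000\ge X/400 .$$

For the last claim, condition on the past and apply the argument to step $t$ alone. The mean is at least $\sqrt N\kappa/19-2\sqrt{3N}\kappa/1000\ge\sqrt N\kappa/25$. ∎

### 6.4 Results for Logs

**Theorem 3 (Necessity of Interaction).** *For all $f_1,\dots,f_T$ and every rounding rule, each lower bound of Theorem 1 is attained by two owners on maps $g_t=f_t+c_t$ with $\|c_t\|\le1000\delta$.*

*Proof.* *Erased coins.* Write one bit in each run, using independent keys. By (4) and Lemma 3, the distance from the honest owner is at least
$$\tfrac1{96}\min\Big\{1,\ \kappa N\Big(\sum_jm_j^2\Big)^{1/2}\Big\}.$$
Lemma 5 gives $\frac1{400}\min\{1,\kappa\sqrt{NT}\}$. The larger of these is at least $\frac1{600}\min\{1,\kappa V_2\}$.

*Published coins.* With keys and offsets fixed, our owners are deterministic. The TV distance is then the probability that their checkpoints differ on the same coins.

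Let one owner play honestly until a run in which a veto would change the labels, and veto that run. Lemma 4 gives distance at least $1-\prod_j(1-N\kappa m_j/4)$. This yields the bound $\frac18\min\{1,\kappa N\sum m_j\}$.

Next, couple the marking and honest owners, and condition on both pasts. Their bits $\sigma_t$ are the same function of $w_t$, and the means differ by at least $\sqrt N\kappa/25$. So the checkpoints differ at step $t$ with conditional probability at least $\sqrt N\kappa/50$. This yields $\frac1{100}\min\{1,\kappa\sqrt N\,T\}$. The larger of the two bounds is at least $\frac1{200}\min\{1,\kappa V_1\}$. ∎

When $\kappa NT$ is large, the same quantity measures how much the owner can store.

**Corollary 1 (Storage in Accepted Logs).** *Let $S=\emptyset$ and $N\kappa\le1/20$. In the setting of §6.1, the owner can write any $\lfloor\kappa NT\rfloor$ bits into the checkpoints, so that each is read correctly with probability at least $0.55$ given the earlier ones. Under Poisson rounding, for any $g$, the expected number of attainable checkpoint sequences is at most $e^{20\kappa NT}$.*

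*Proof.* Apply (4), with the desired sign, to consecutive blocks of $\lfloor1/(N\kappa)\rfloor$ steps. Each block has $0.95\le x\le1$. The second claim follows from Lemma 2 and (2). ∎

### 6.5 Results for the Final Model

One might hope to do better by withholding intermediate checkpoints, or by adding noise only at the end. Negative curvature defeats both ideas. Put
$$M=\max\{NT,1/\kappa\},\qquad L=\lceil20+4\log_2M\rceil .$$

**Theorem 4 (Leakage of the Final Model).** *Fix any rounding rule and any learning rate $\eta$. In each case below, there are gradient steps $g_t$ of losses with Hessian norm at most $2/\eta$, and two owners whose laws of $w_T$ alone have at least the stated TV distance.*

*(a) For any schedule, with $g_t(w)=2w+c_t$:*
$$\tfrac1{600}\min\Big\{1,\ \kappa\Big(NT+N^2\sum_j(m_j-L)_+^2\Big)^{1/2}\Big\}.$$

*(b) For $S=\emptyset$, $T>2L$ and $w_0=0$: $\frac1{600}\min\{1,\kappa NT\}$, with all attainable checkpoints of norm at most $(\delta+\epsilon)(2M)^{O(1)}$.*

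Part (a) matches Theorem 2 whenever every run has length at least $2L$, including when there are no runs. Its weights grow exponentially, which part (b) avoids.

Whenever we reduce $\epsilon$ below, the reduced value still satisfies $1/M\le\kappa\le1$. We keep $M$ and $L$ fixed and put $h=2^{14}T^2\delta/\kappa$. We first strengthen the veto so that it moves a checkpoint far.

**Lemma 6.** *Consider $m=n+L$ consecutive unchallenged steps with $f_t(w)=2w$, where $n\ge1$ and $x=N\kappa n\le1$. Conditionally on the past, with probability at least $x/7$, the owner finds in at most $n+1$ rehearsals an admissible execution whose last checkpoint is at $\ell_\infty$-distance at least $h$ from the honest one.*

*Proof.* Number the steps $1,\dots,m$. Write $a_t=2w_{t-1}+b_t$ and $z_t=w_t-a_t$. Choose a uniformly shifted cubic grid of side $40h/\kappa$. Let $E_\lambda$ be the set of $b\in\mathbb R^{Nm}$ for which $w_m$ lies in the cell with center $\lambda$. Define
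$$\hat b_t=2^{t-m}\lambda-2w_{t-1}-\sum_{i>t}2^{t-i}b_i .$$
For fixed $\lambda$, this does not depend on $b_t$. Unrolling the recursion gives
$$b_t-\hat b_t=2^{t-m}(w_m-\lambda)-\sum_{i\ge t}2^{t-i}z_i .$$
For $b\in E_\lambda$ and $t\le n$, the first term has norm at most $2^{-L}\cdot20\sqrt Nh/\kappa\le\delta$. Hence $\|b_t-\hat b_t\|\le3\delta$.

The owner starts from $b=c$ and its cell $\lambda$. For $t=1,\dots,n$, it replaces $b_t$ by $b_t+\frac\kappa3(b_t-\hat b_t)$, rehearses, and stops if $b$ has left $E_\lambda$. Each $b_t$ moves once, by at most $\epsilon$.

For fixed $\lambda$, each replacement is a bijection of $\mathbb R^{Nm}$ that multiplies volume by $(1+\kappa/3)^N$, by Fubini's theorem. Their composition maps the points of $E_\lambda$ that never leave it into $E_\lambda$. Changing variables and summing over $\lambda$,
$$\mathbb P(\text{never leave})\le(1+\kappa/3)^{-Nn}\Big(\int\mu^+\Big)^n\le e^{-0.27x}\le1-x/5 .$$

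The honest checkpoint is independent of the grid. It lies within $h$ of a cell boundary with probability at most $N\kappa/20\le x/20$. Otherwise, leaving the cell moves it by at least $h$. Finally, $x/5-x/20\ge x/7$. ∎

*Proof of Theorem 4(a).* The map $2w+c_t$ is the gradient step of $-(\|w\|_2^2/2+\langle c_t,w\rangle)/\eta$. From the final model, the observer computes $\hat w_T=w_T$ and $\hat w_{t-1}=(\hat w_t-c_t)/2$. Then
$$\hat w_t-w_t=\sum_{i>t}2^{t-i}(z_i+b_i-c_i),\qquad\|\hat w_t-w_t\|\le2\delta .$$

For the marking owner, $b_i-c_i$ is a function of $(u_i,\chi_i)$. So $d_t=\hat w_t-a_t$ satisfies (5), and the TV bound of Lemma 5 holds for bits read from $\hat w_t$. This gives $\frac1{400}\min\{1,\kappa\sqrt{NT}\}$.

Now let $X=\kappa N(\sum(m_j-L)_+^2)^{1/2}$, and assume $0<X\le1$. For each run longer than $L$, the key holds a fresh uniformly shifted grid of side $h$, with independent signs on its cells. The run's bit is the sign of the cell containing its last checkpoint. The owner switches to the execution of Lemma 6 if the honest bit is $-1$ and that execution is found.

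As in (4), the bit has conditional mean at least $N\kappa(m_j-L)/14$. By Lemma 3, the bits are at distance at least $X/168$ from the honest ones.

Both candidate checkpoints are independent of the run's grid of side $h$. Each lies within $2\delta$ of a cell boundary with probability at most $4N\delta/h$. Reading the bits from $\hat w_t$, for both owners, therefore loses at most $12NT\delta/h\le X/1000$. The remaining distance is at least $X/250$. The larger of our two bounds proves (a). ∎

*Proof of Theorem 4(b).* Assume $X=\kappa NT\le1$. Divide training into phases of $2L$ steps $w\mapsto2w+c_t$, each followed by one *folding* step
$$g(w)_i=h\sin(\nu w_i/h+\phi).$$
Here $\nu\in[0,1]$ and $\phi\in[0,2\pi)$ are uniform and fresh for each fold. Leftover steps are of the first kind. A fold is the gradient step of a separable loss with Hessian between $0$ and $2/\eta$. It returns every coordinate to $[-h,h]$, which gives the stated bound on the weights.

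Consider the execution that is honest except in the first phase where Lemma 6 succeeds, where it uses the lemma. There are at least $T/(6L)$ phases. So such a phase exists with probability at least $1-e^{-X/42}\ge X/50$.

We show that this execution usually stays apart from the honest one. Suppose they enter a fold with some coordinate differing by $D\ge h$. The images of that coordinate differ by
$$2h\,|\sin(\nu D/2h)|\,|\cos\phi'|,$$
where $\phi'$ is uniform. Put $\zeta=1/(24T)$. The sine factor is below $\zeta$ with probability at most $11\zeta$, and the cosine factor with probability at most $\zeta$.

Hence, except with probability $1/(2T)$, the rounded checkpoints are at $\ell_\infty$-distance at least $2h\zeta^2-2\delta\ge4\delta$. Each expanding step takes a distance $d$ to at least $2d-2\delta$. The distance is therefore at least $h$ again at the next fold. By a union bound, the two final models differ with probability at least $X/100$.

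On a fine enough grid, they lie in different cells with probability at least $X/150$. Give the cells random signs. Since $S=\emptyset$, the owner can rehearse both executions. It plays the honest one if that ends in a cell of sign $+1$, and the other one otherwise. The final sign is then $+1$ with probability at least $1/2+X/600$, against $1/2$ for the honest owner. ∎

## 7 Discussion

### 7.1 Can Interaction Be Replaced?

A common way to remove interaction is to derive each challenge by hashing the transcript. Here that is simply a rounding rule with $S=\emptyset$. The veto attack uses the rule as a black box and only doubles the cost of training, so no hardness assumption prevents it.

Repeated evaluation does not replace interaction either. Take $f_t=0$, so that $g_t$ is the constant $c_t$, and let the owner answer all queries to $g_t$ with the same report. The proof of Lemma 4 then allows each checkpoint to depend on all the reports. With $S=\emptyset$, the bound $\Omega(\min\{1,\kappa NT\})$ thus holds for any algorithm that queries the updates in any order, any number of times, and keeps $w_t$ within $\delta$ of a reported value of $g_t$.

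### 7.2 Importance to Practice

Suliman et al. [8] measure reproduction errors near $10^{-8}$ for a network with 61,706 parameters. At $T=10^4$, the scales $\epsilon NT$ and $\epsilon\sqrt{NT}$ are about $6$ and $2.5\times10^{-4}$. These figures illustrate the rates only, since our constants are not optimized.

The source of the challenges also matters. A public randomness beacon leaves the coins published, so it gives the rate $V_1$. Reaching $V_2$ requires keeping them from whoever inspects the models.

### 7.3 Limits of the Framework

We use real arithmetic and ideal randomness, and we assume that the rounding rule is checked exactly. Where the entire training computation can be made bitwise reproducible, $\epsilon=0$ and this channel is closed.

For interactive schedules, our lower bounds assume one evaluation per step, as in the logs of [1]. We have not determined what an algorithm gains by following many branches between challenges. Theorem 4 concerns particular non-convex losses, and the final model may leak less under contractive updates. Finally, an audit certifies the submitted models. It cannot show that the owner kept no other copy of the data.

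## 8 Conclusions

Auditable training algorithms exist even when verification has a tolerance. Their cost is set by how far ahead the owner can see the randomness, and by whether that randomness is later published. Poisson rounding attains the optimal cost for every schedule. An auditor who only provides a seed and replays the log needs a tolerance about $\sqrt{NT}$ times smaller than one who privately challenges every step.
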